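# LoopMatch: Optimally Gated Self-Speculative Decoding for Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Looped Transformer can draft the next token at shallow recurrent depths and verify it at full depth. For two proposal depths, Cho et al. (2026) bound the restart probability by $\varepsilon_2$, the total variation error of the deeper readout. The bound doubles when a gate limits branching. We show that gating need not cost anything in this bound, for any number of depths. Our lossless sampler, LoopMatch, misses its first $j$ candidates with probability at most $\min_{i\le j}\varepsilon_i$, simultaneously for every $j$. Its gate opens with probability at most the distance from the current readout to the nearest earlier one. The constant one is optimal, and with two depths the gate is optimal on every input. As a consequence, we determine the exact minimax number of recurrent steps per token for every error envelope and every set of depths. A pruned variant approaches the optimum within any fixed relative error, using a constant multiple of the recurrent-block evaluations of autoregressive decoding.

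## 1 Introduction

Looped Transformers (Geiping et al., 2025) compute each token by running one shared block $R$ times. Every pass ends in a state from which a next-token distribution can be read. A decoder can therefore start the next position from an early draft and process positions at different depths in one batch.

LoopSpec (Cho et al., 2026) drafts at two depths, and a gate decides whether the second draft receives a branch. Its main theorem bounds the restart probability by $\varepsilon_2$ without the gate and by $2\varepsilon_2$ with it. Later decoders check drafts at more depths, using shared noise or maximal couplings between consecutive depths (Xiao & Li, 2026; 2027). Shared noise again loses a factor approaching two, and consecutive couplings accumulate error. There is an obstruction: three distributions cannot in general be coupled so that every pair agrees as often as possible (Angel & Spinka, 2019).

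A pipeline needs less than pairwise agreement. It saves work whenever the final token equals *some* earlier candidate, and we show that the obstruction disappears for this event. At each proposal depth, LoopMatch rehearses the final verification with the current readout as the target. It creates a branch only if the rehearsal rejects every existing candidate. The verifier is nonexpansive in its target, so the rehearsal at each depth controls the real verification.

Our contributions are as follows:

- We prove the gated rejection bound $\min_{i\le j}\varepsilon_i$ at all depths at once, with matching lower bounds (Theorems 1 and 2). For two depths, we also remove the factor two while keeping the proposals and gate of LoopSpec (Section 4.1).
- We determine the minimax cost per token exactly and derive the optimal depths for any number of proposals (Theorem 3).
- We approach this cost with a batch size that is optimal up to a constant factor (Theorem 4).

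## 2 Related Work

**Speculative Decoding.** Leviathan et al. (2023) and Chen et al. (2023) verify one draft through a maximal coupling. Sun et al. (2023) treat several drafts by optimal transport, and Miao et al. (2024) test them in turn against residual distributions. Our verifier also tests candidates in turn, but it records both the unused target mass and the unused draft outcomes.

**Looped Transformers.** Pipelining across shared layers goes back to SPEED (Hooper et al., 2023). The closest work is LoopSpec, from which we take the branch pipeline and the idea of letting a deeper readout stand in for the target. Below, $\varepsilon_j$ is the error of the $j$-th readout.

LoopSkim (Xiao & Li, 2026) uses the same Gumbel noise at every depth. This gives a miss probability of at most $2\varepsilon_j/(1+\varepsilon_j)$, and equality can occur (Daliri et al., 2025). LoopDive (Xiao & Li, 2027) maximizes uninterrupted agreement on every interval of consecutive checks. For single tokens this yields the miss bound $\sum_{i\ge j}\varepsilon_i$, which already has constant one at the last proposal depth. The loss at earlier depths is real. For readouts $(\frac12,\frac12,0)$, $(0,0,1)$ and target $(\frac12,\frac12,0)$, its first candidate is missed half the time although $\varepsilon_1=0$.

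**Couplings.** For pairwise couplings of arbitrary families, the factor two is achievable and cannot be lowered (Angel & Spinka, 2019). Phan et al. (2026) find the best inclusion probability for a single list when the target is known before the list is drawn. Our lists are nested and are drawn before the target is known. The quantity in Theorem 2(b) is the max-Doeblin coefficient of Makur & Singh (2024). Our key lemma is a continuous version of a fact used in online matching since Karp et al. (1990): deleting a vertex changes a greedy matching along one alternating path.

## 3 Preliminaries

### 3.1 Looped Transformers and Pipelines

Let $\mathcal V$ be a vocabulary of size $V$. A *model* assigns to each prefix $X$ readouts $p_r(\cdot\mid X)$ for $r=1,\dots,R$, and $p_R$ is the target. Given proposal depths $D=\{d_1<\dots<d_k\}\subseteq\{1,\dots,R-1\}$, we write
$$d_{k+1}=R,\qquad \Delta_j=d_{j+1}-d_j,\qquad \pi_j=p_{d_j},\qquad \varepsilon_j=\mathrm{TV}(\pi_j,p_R),$$
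where $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

A *branch* is the computation for one prefix, and one *step* advances every active branch by one depth. Each new candidate starts a child branch at depth $0$. When the oldest branch reaches depth $R$, it commits a token and the corresponding child takes its place. If there is no such child, the pipeline *restarts*.

The cost $C$ of a committed token is the depth at which it was first drafted, or $R$ after a restart. Generating $n$ tokens takes $R+C_1+\dots+C_{n-1}$ steps, and
$$\mathbb E[C]=d_1+\sum_{j=1}^k\Delta_j\Pr[C>d_j].\tag{1}$$
Thus the miss probability at every depth enters the cost.

An *envelope* is a non-increasing function $\phi:\{1,\dots,R-1\}\to(0,1]$ such that
$$\mathbb E_X\big[\mathrm{TV}(p_r(\cdot\mid X),p_R(\cdot\mid X))\big]\le\phi(r)\tag{2}$$
at each position, where $X$ is the prefix generated by the target.

### 3.2 Rejection Sampling and the LoopSpec Bounds

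Let $\mu\ominus\nu$ be the normalization of $[\mu-\nu]_+$. LoopSpec draws $x_1\sim\pi_1$. If $\pi_2(x_1)<\pi_1(x_1)$, its gate opens and it draws $x_2\sim q_2:=\pi_2\ominus\pi_1$. It accepts $x_1$ with probability $\min\{1,p_R(x_1)/\pi_1(x_1)\}$. Failing that, it accepts $x_2$, if present, with probability
$$\min\Big\{1,\frac{u(x_2)}{\varepsilon_1q_2(x_2)}\Big\},\qquad u:=[p_R-\pi_1]_+.\tag{3}$$
Theorem 1 of Cho et al. (2026) bounds the resulting restart probability by $2\varepsilon_2$. Their Theorem 2 selects depths by minimizing the upper bound $d_1+\phi(d_1)d_2+2\phi(d_2)R$ for $\phi(r)=\beta r^{-\alpha}$.

## 4 LoopMatch: Gating by Rehearsed Verification

We first locate the source of the factor two (Section 4.1). We then give a sampler for any number of depths (Section 4.2) and a pruning rule that bounds its batch size (Section 4.3).

### 4.1 Observation: A Closed Gate Leaves Target Mass Unused

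The factor two is sharp for LoopSpec. For $0<\varepsilon<1$, take
$$\pi_1=(1-\varepsilon,\varepsilon,0,0),\qquad \pi_2=(0,\varepsilon,1-\varepsilon,0),\qquad p_R=(0,0,1-\varepsilon,\varepsilon).$$
Here $\varepsilon_2=\varepsilon$, and $x_1$ is always rejected. The gate opens with probability $1-\varepsilon$, and (3) then accepts with probability $1-\varepsilon$. The restart probability is $2\varepsilon-\varepsilon^2$.

Rule (3) spreads the mass $u$ over all first rejections, including those with no second candidate. The probability of a first rejection with an open gate is only
$$g:=\sum_{x:\,\pi_2(x)<\pi_1(x)}[\pi_1-p_R]_+(x)\le\varepsilon_1 .$$

**Proposition 1.** *Replace $\varepsilon_1$ by $g$ in (3), and after a restart sample proportionally to $[u-gq_2]_+$. The resulting decoder is lossless. Its restart probability never exceeds that of gated LoopSpec, and is at most $\varepsilon_2$.*

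This repair covers only two depths, and the gate still opens too often. For $\pi_1=(1,0)$ and $\pi_2=(1-\tau,\tau)$, it opens with probability one however small $\tau>0$ is.

### 4.2 Proposals at Any Number of Depths

LoopMatch uses one uniform point $U\in[0,1)$ per position. All sets below are finite unions of half-open intervals, and $|A|$ denotes length.

**Offers.** A *state* $(A,b)$ consists of a set $A\subseteq[0,1)$ of unassigned points and a budget $b:\mathcal V\to[0,\infty)$. An *offer* $(I,x)$ consists of a set $I\subseteq[0,1)$ and a token $x$. To apply it, take the largest $t\in[0,1]$ with
$$|A\cap I\cap[0,t)|\le b(x).\tag{4}$$
Assign the points of $A\cap I\cap[0,t)$ to $x$, remove them from $A$, and subtract their length from $b(x)$.

**Rounds.** Fix an order on $\mathcal V$. At depth $d_m$, for $m=1,\dots,k+1$, perform round $m$:

1. **Replay.** Start from $([0,1),\pi_m)$. For $j=1,\dots,m-1$ in order, apply the offers $(I_{j,x},x)$ in token order.
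2. **Complete.** The resulting state satisfies $|A|=\|b\|_1$. Cut $A$ from left to right into *cells* $I_{m,x}$ of lengths $b(x)$, and assign $I_{m,x}$ to $x$.
3. **Read.** Let $Y_m$ be the token assigned to $U$ in this round.

**Gating and Verification.** For $m\le k$, the gate opens and a child starts on $Y_m$ exactly when $Y_m\notin\{Y_1,\dots,Y_{m-1}\}$. At depth $R$, the branch commits $Y_{k+1}$.

For example, let the three distributions be $(\frac12,\frac12,0)$, $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. Then $(Y_1,Y_2,Y_3)$ is $(1,1,3)$ or $(2,3,2)$, each with probability $\frac12$. The final token never equals $Y_2$, yet it lies in $\{Y_1,Y_2\}$ with probability $1-\varepsilon_2$.

### 4.3 Pruning for a Bounded Batch

Keeping every candidate can create exponentially many branches in $R$. The pruned variant has two more parameters: a set of *anchors* in $\{1,\dots,k+1\}$ containing $1$ and $k+1$, and an integer $F$.

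**Anchors.** For consecutive anchors $a<a'$, run Section 4.2 afresh on $\pi_a,\dots,\pi_{a'}$. If $a>1$, draw the point of this run uniformly from its first-round cell for the token $Y_a$ already obtained. The run then begins with the same $Y_a$.

Let $a(j)$ be the last anchor not exceeding $j$. At depths $d_j\le r<d_{j+1}$, the *list* of a branch is $\{Y_{a(j)},\dots,Y_j\}$. The list is empty before $d_1$ and equals $\{Y_{k+1}\}$ at depth $R$.

**Fork Limit.** A branch is *forked* while its list has at least two distinct tokens. After each step and any commitment, update the tree from the root down. If the path from the root to a branch, inclusive, contains at most $F$ forked branches, that branch has one child for each token in its list. Otherwise it has none. Missing children start at depth $0$, and all other subtrees are deleted.

As in LoopSkim, random draws are fixed per position and are independent across positions. A branch that is deleted and later recreated therefore produces the same tokens.

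## 5 Theoretical Analysis

We first bound the rejection and gate probabilities and show that the bounds are tight. We then derive the optimal cost per token and approach it with a bounded batch. All proofs are in Appendix A.

**Theorem 1 (Rejection Rate of LoopMatch).** *Let $\pi_1,\dots,\pi_{k+1}$ be arbitrary distributions. Each $Y_m$ depends only on $U,\pi_1,\dots,\pi_m$ and has law $\pi_m$. For all $1\le j<m\le k+1$,*
$$\Pr\big[Y_m\notin\{Y_1,\dots,Y_j\}\big]\le\min_{i\le j}\mathrm{TV}(\pi_i,\pi_m).\tag{5}$$
*In particular, LoopMatch is lossless, and*
$$\Pr[C>d_j]\le\min_{i\le j}\varepsilon_i\quad(1\le j\le k),\qquad \Pr[\text{gate }m\text{ opens}]\le\min_{i<m}\mathrm{TV}(\pi_i,\pi_m)\quad(2\le m\le k).$$
*All rounds together take $O(k^4V)$ arithmetic operations.*

For $k=2$, the gated restart bound falls from $2\varepsilon_2$ to $\min\{\varepsilon_1,\varepsilon_2\}$, and the first candidate keeps its optimal acceptance probability $1-\varepsilon_1$.

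For the lower bounds, a *rule* is any lossless procedure that drafts at most one candidate per proposal depth, using the readouts seen so far. Let $\mathcal S$ be its set of candidates.

**Theorem 2 (Tightness).** *Fix any $\pi_1,\dots,\pi_k$ and any rule.*

*(a) For every $j\le k$ and $\varepsilon\in[0,1]$, some target with $\varepsilon_j\le\varepsilon$ forces a restart with probability at least $\varepsilon-k/V$.*

*(b) If the rule never restarts when $p_R\in\{\pi_1,\dots,\pi_k\}$, then $\mathbb E|\mathcal S|\ge\sum_x\max_{j\le k}\pi_j(x)$. LoopMatch attains equality whenever each sequence $\pi_1(x),\dots,\pi_k(x)$ is unimodal, and hence always for $k=2$.*

The hypothesis of (b) follows from any restart bound proportional to $\min_j\varepsilon_j$, and LoopSpec satisfies it.

We next allow arbitrary scheduling. A *black-box decoder* with batch size $W$ advances at most $W$ prefixes of its choice per step. It learns about the model only through readouts at depths in $D\cup\{R\}$. Define
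$$L(D):=d_1+\sum_{j=1}^k\Delta_j\,\phi(d_j).$$

**Theorem 3 (Exact Cost and Proposal Depth Selection).**

*(a) Under (2), LoopMatch generates $n$ tokens in at most $R+(n-1)L(D)$ expected steps, with batch size at most $2^R$.*

*(b) For all $n$, $W$ and $\eta>0$, there is a finite family of models satisfying (2) such that every lossless black-box decoder with batch size $W$ needs at least $nL(D)-\eta$ expected steps on one of them.*

*(c) Let $\phi(r)=\min\{1,\beta r^{-\alpha}\}$ with $\alpha,\beta>0$ and $d_0:=\beta^{1/\alpha}<R$. Over real depths $d_0\le d_1\le\dots\le d_k\le R$, the function $L$ has a unique minimizer. Its ratios $\rho_j=d_{j+1}/d_j>1$ are determined by*
$$\rho_j=1+\frac{\rho_{j-1}^{\alpha}-1}{\alpha}\quad(1\le j\le k),\qquad \prod_{j=0}^k\rho_j=\frac{R}{d_0}.$$
*For $\alpha=1$ this gives $d_j=\beta(R/\beta)^{j/(k+1)}$.*

Hence, over all vocabularies and as $n\to\infty$, the minimax cost per token is exactly $L(D)$. The best integer depths form a shortest path and can be found in $O(kR^2)$ operations. With all depths available, the minimax cost is
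$$L^\star=1+\sum_{r=1}^{R-1}\phi(r).$$
Shared noise already gives the upper bound $2L^\star$ through (1), so the new content is the exact value. The lower bound does not limit drafters that exploit further structure, such as repeated text.

Approaching $L^\star$ requires forks. Let $R$ be even and let $x\ne y$ be uniformly random tokens. Let the readout be the point mass $\delta_x$ for $r<R/2$ and $\delta_y$ for $R/2\le r<R$. Independently, let the target be $\delta_x$ with probability $\frac13$ and $\delta_y$ otherwise. Then $L^\star=R/2+\frac13$. Unless $y$ is guessed early, a single held candidate saves at most $R/3$ steps in expectation, so the cost is at least $2R/3-o(1)$ as $V\to\infty$. A bounded number of forks suffices, however.

**Theorem 4 (Near-Optimal Cost with a Bounded Batch).** *For each $\eta\in(0,1]$ there is a constant $c_\eta$, depending only on $\eta$, with the following property. For every $R$ and envelope $\phi$, pruned LoopMatch with suitable parameters is lossless, never has more than $c_\eta R/L^\star$ active branches, and generates $n$ tokens in at most*
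$$R+(n-1)(1+8\eta)L^\star$$
*expected steps.*

A decoder that takes each committed position to depth $R$ performs at least $R$ block evaluations per token. It therefore needs batch size $\Omega(R/L^\star)$ to reach cost $O(L^\star)$. Our $c_\eta$ is doubly exponential in $1/\eta$, so Theorem 4 is an asymptotic statement.

## 6 Comparison of Guarantees

We report no model experiments. The table evaluates upper bounds on the steps per token for the envelope that Cho et al. (2026) fit to Raven-Llama-3.2, with $\alpha=1.03$, $\beta=0.175$ and $R=32$. All rows after the first insert the relevant miss bounds into (1).

| Guarantee | $D=\{2,8\}$ | $D=\{1,6\}$ | All depths |
|---|---|---|---|
| LoopSpec, their Theorem 2 | 4.0 | 3.8 | – |
| LoopSpec, their Theorem 1 | 3.5 | 3.3 | – |
| Shared Gumbel noise | 3.9 | 3.9 | 2.3 |
| LoopDive coupling | 3.1 | 2.7 | 6.0 |
| **LoopMatch (minimax value)** | **3.0** | **2.6** | **1.7** |

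These figures exclude the time spent on readouts and sampling. They compare guarantees, and another sampler can do better on a particular input.

## 7 Conclusion

Rehearsing a nonexpansive verifier at each depth gives the optimal total variation rejection bound at all depths together, even with gating. This determines the minimax cost of pipelined self-speculation, which can be approached with constant work overhead. It remains open to reduce $c_\eta$ and to measure wall-clock gains.

## References

- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- S. Cho, L. Cui, S. Kim, D. Han and I. Han. LoopSpec: Pipelined self-speculative decoding for Looped Transformers. arXiv:2609.17184, 2026.
- M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. ISIT, 2025.
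- J. Geiping et al. Scaling up test-time compute with latent reasoning: A recurrent depth approach. NeurIPS, 2025.
- C. Hooper et al. SPEED: Speculative pipelined execution for efficient decoding. Preprint, 2023.
- R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from Transformers via speculative decoding. ICML, 2023.
- A. Makur and J. Singh. Doeblin coefficients and related measures. IEEE Transactions on Information Theory, 2024.
- X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. ASPLOS, 2024.
- B. Phan, G. Flamich, A. Khisti and S. Asoodeh. Multi-marginal couplings for Metropolis-Hastings. arXiv:2605.12807, 2026.
- Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. NeurIPS, 2023.
- M. Xiao and S. Li. LoopSkim: Lossless multi-depth speculative decoding for looped language models. arXiv:2611.19896, 2026.
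- M. Xiao and S. Li. LoopDive: Cross-depth coupling for speculative decoding in Looped Transformers. arXiv:2612.50820, 2027.

## A Proofs

### A.1 Proof of Proposition 1

If $\pi_1=\pi_2$, the gate never opens. We then read $gq_2$ as $0$, and the rule is ordinary speculative sampling with restart probability $\varepsilon_1=\varepsilon_2$. Otherwise let $v=[\pi_2-\pi_1]_+$ and $\tau=\|v\|_1$, so that $q_2=v/\tau$.

Token $x$ is accepted as the first candidate with probability $\min\{\pi_1(x),p_R(x)\}$, and as the second with probability $\min\{u(x),gq_2(x)\}$. The restart probability is therefore $P=\sum_x[u-gq_2]_+(x)$, and restarts give $x$ the mass $[u-gq_2]_+(x)$. These three masses sum to $p_R(x)$, so the decoder is lossless. Since $g\le\varepsilon_1$, no acceptance probability has decreased.

**Case 1:** $g\ge\tau$. Then $P\le\sum_x[u-v]_+(x)\le\sum_x[p_R-\pi_2]_+(x)=\varepsilon_2$.

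**Case 2:** $g<\tau$. Using $\sum_x(u-v)(x)=\varepsilon_1-\tau$,
$$P\le\sum_x[u-v]_+(x)+\tau-g=\sum_x[v-u]_+(x)+\varepsilon_1-g .$$
Let $H=\{x:\pi_2(x)\ge\pi_1(x)\}$. Then $v=0$ outside $H$, and $\varepsilon_1-g=\sum_{x\in H}[\pi_1-p_R]_+(x)$. On $H$ we have
$$[v-u]_++[\pi_1-p_R]_+=[\pi_2-p_R]_+,$$
as one checks separately for $p_R\le\pi_1$ and $p_R>\pi_1$. Summing over $H$ gives $P\le\varepsilon_2$. ∎

### A.2 Proof of Theorem 1

Define the distance between states $(A,b)$ and $(A',b')$ as $|A\triangle A'|+\|b-b'\|_1$.

**Lemma 1.** *Applying the same offer to two states does not increase their distance.*

*Proof.* Let the offer be $(I,x)$, and let $t,t'$ be the two thresholds from (4). By symmetry assume $t\le t'$.

First remove $I\cap[0,t)$ from both sets and charge each budget accordingly. The set term falls by $z=|(A\triangle A')\cap I\cap[0,t)|$. The two charges differ by at most $z$, so the budget term rises by at most $z$. If $t=t'$, we are done.

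Otherwise $t<1$. By maximality of $t$ and continuity, the first state now has budget $0$ for $x$. The second state loses a further set of length $w=|A'\cap I\cap[t,t')|$, and its budget for $x$ falls by $w$ while staying nonnegative. The budget term thus falls by exactly $w$, and the set term rises by at most $w$. ∎

*Proof of Theorem 1.* Round $m$ uses only $\pi_1,\dots,\pi_m$, and its assignment does not depend on $U$. It assigns total length $\pi_m(x)$ to each $x$. Hence $Y_m\sim\pi_m$.

For a distribution $p$, let $(A_i(p),b_i(p))$ be the state obtained from $([0,1),p)$ by applying the offers $(I_{j,x},x)$ for $j=1,\dots,i$ in order. Each offer removes equal amounts from the set and the budget, so $|A_i(p)|=\|b_i(p)\|_1$.

The cells $I_{i,x}$ partition $A_{i-1}(\pi_i)$ and have lengths $b_{i-1}(\pi_i)(x)$. Consequently
$$(A_i(\pi_i),b_i(\pi_i))=(\varnothing,0).$$
Apply Lemma 1 along these offers to the initial states $([0,1),p)$ and $([0,1),\pi_i)$. This gives
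$$2|A_i(p)|=|A_i(p)|+\|b_i(p)\|_1\le\|p-\pi_i\|_1=2\,\mathrm{TV}(p,\pi_i).\tag{6}$$

Now let $i\le j<m$. If $U\notin A_i(\pi_m)$, then round $m$ assigned $U$ through an offer $(I_{h,x},x)$ with $h\le i$. Since $U\in I_{h,x}$, we have $Y_m=x=Y_h$. So the event in (5) implies $U\in A_i(\pi_m)$, and (6) proves (5).

For the running time, each offer and each cell creates at most one new interval endpoint. Round $m$ therefore creates at most $mV$ endpoints, and there are $O(k^2V)$ in total. The cells of one round are ordered from left to right, so replaying that round takes one sweep through the endpoints. Completing a round also takes one sweep. There are $O(k^2)$ sweeps in all. ∎

### A.3 Proof of Theorem 2

The law of $\mathcal S$ does not depend on $p_R$.

(a) Since $|\mathcal S|\le k$, some token $x$ has $\Pr[x\in\mathcal S]\le k/V$. Take $p_R=(1-\varepsilon)\pi_j+\varepsilon\delta_x$. Then $\varepsilon_j\le\varepsilon$, and $x$ is committed with probability at least $\varepsilon$. It is thus committed while absent from $\mathcal S$ with probability at least $\varepsilon-k/V$.

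(b) Taking $p_R=\pi_j$ shows that $\Pr[x\in\mathcal S]\ge\pi_j(x)$. Maximizing over $j$ and summing over $x$ gives the lower bound. LoopMatch satisfies the hypothesis by Theorem 1, which also gives
$$\mathbb E|\mathcal S|\le1+\sum_{m=2}^k\mathrm{TV}(\pi_{m-1},\pi_m)=\sum_x\Big(\pi_1(x)+\sum_{m=2}^k[\pi_m-\pi_{m-1}]_+(x)\Big).$$
For a sequence that is first non-decreasing and then non-increasing, the expression in parentheses equals its maximum. ∎

### A.4 Proof of Theorem 3

(a) The point used at a position is independent of the committed prefix. Theorem 1 with (1) and (2) therefore gives $\mathbb E[C_i]\le L(D)$ for each $i$. An active branch is determined by the sequence of drafting depths on its path from the root. These are positive integers with sum below $R$, and there are fewer than $2^R$ such sequences.

(b) Put $\phi(0)=1$, $\phi(R)=0$ and $w_t=\phi(t-1)-\phi(t)$. Use the vocabulary $\{\bot\}\cup([R]\times[N])$. For every string $X$ of fewer than $n$ tokens after the prompt and every $t\in[R]$, draw an independent uniform label $z_{X,t}\in[N]$. Set
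$$p_r(\cdot\mid X)=\phi(r)\,\delta_\bot+\sum_{t\le r}w_t\,\delta_{(t,z_{X,t})}.$$
For longer strings let every readout be $\delta_\bot$. Every such model has $\mathrm{TV}(p_r,p_R)\le\phi(r)$ at every prefix.

Let $\bar t$ be the least element of $D\cup\{R\}$ that is at least $t$. The label $z_{X,t}$ is *hidden* until branch $X$ reaches depth $\bar t$. The decoder makes a *guess* when it advances or outputs a string beginning with $X\Vert(t,z)$ while $z_{X,t}$ is hidden. The guess is correct if $z=z_{X,t}$.

Given everything the decoder has seen, a hidden label is uniform. Each guess is therefore correct with probability $1/N$. The first $nR$ steps and the output contain at most $n(nRW+1)$ guesses, so one of these is correct with probability at most $\xi:=n(nRW+1)/N$.

Let $X_i$ consist of the first $i$ output tokens. By losslessness, the $i$-th token is almost surely of the form $(t_i,z_{X_{i-1},t_i})$, where $t_i$ has law $w$. Since $\Pr[t_i>d_j]=\phi(d_j)$, we have $\mathbb E[\bar t_i]=L(D)$.

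Suppose that none of the counted guesses is correct and that the decoder stops within $nR$ steps. Then $X_i$ is neither advanced nor output before $X_{i-1}$ reaches depth $\bar t_i$. The decoder thus takes at least $\sum_i\bar t_i$ steps. The same inequality is trivial if it takes more than $nR$ steps.

Averaged over the labels, the expected number of steps is at least $nL(D)-nR\xi$. Choose $N$ with $nR\xi\le\eta$. Some model in the family attains at least the average.

(c) Since $\phi(d_0)=1$, we have $L=d_0+\sum_{j=0}^k(d_{j+1}-d_j)\phi(d_j)$. The sum is an upper Riemann sum of a strictly decreasing function on $[d_0,R]$. A minimizer exists by compactness. Its points $d_0,\dots,d_{k+1}$ are distinct, because moving a repeated point into the interior of a subinterval strictly lowers the sum. It therefore satisfies
$$0=\frac{\partial L}{\partial d_j}=\phi(d_{j-1})-\phi(d_j)+\phi'(d_j)\Delta_j=\phi(d_j)\big(\rho_{j-1}^\alpha-1-\alpha(\rho_j-1)\big).$$
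This is the stated recursion. Under it, $\prod_j\rho_j$ is a continuous, strictly increasing function of $\rho_0\ge1$ with range $[1,\infty)$. The product condition thus has exactly one solution. For $\alpha=1$, all ratios are equal. ∎

### A.5 Proof of Theorem 4

If $Y_a\sim\pi_a$, a uniform point in the first-round cell of $Y_a$ is uniform on $[0,1)$. By induction, Theorem 1 applies to every run between consecutive anchors. Each root commits its own $Y_{k+1}\sim p_R$, and draws are independent across positions, so decoding is lossless.

Let $X_0,X_1,\dots$ be the committed prefixes. Attach two depths to the branch $X_i$:

- $T_i$ is the least depth from which its list always contains $Y_{k+1}$.
- $Z_i\ge0$ is the least depth from which it is never forked.

Neither depends on the schedule.

**Lemma 2.** *If every list has at most $B$ tokens, then at most $B^F\lceil R/d_1\rceil$ branches are active at once. The number of steps for $n$ tokens is at most*
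$$R+\sum_{i=0}^{n-2}\Big(T_i+\frac{Z_i}{F+1}\Big).$$

*Proof.* A child is at least $d_1$ depths behind its parent, so the tree has at most $\lceil R/d_1\rceil$ generations. A walk from the root through uniformly chosen children reaches each branch with probability at least $B^{-F}$. Each generation therefore has at most $B^F$ branches.

Let $s_i$ be the last time at which $X_i$ is created. Then $0=s_0\le s_1\le\cdots$, and the $n$-th token is committed at time $s_{n-1}+R$. At any time $t\ge s_i$, the number of active forked branches among $X_0,\dots,X_i$ is at most
$$N_i(t):=\#\{l\le i:\ t<s_l+Z_l\},$$
which is non-increasing in $t$.

If $t\ge s_i+T_i$ and $N_i(t)\le F$, then $X_{i+1}$ has been created by time $t$ and is never pruned afterwards. Hence $s_{i+1}\le t$. It follows that every integer in $[s_i+T_i,s_{i+1})$ lies in at least $F+1$ of the intervals $[s_l,s_l+Z_l)$ with $l\le i$. The intervals $[s_i+T_i,s_{i+1})$ are disjoint, so
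$$(F+1)\sum_{i=0}^{n-2}[s_{i+1}-s_i-T_i]_+\le\sum_{l=0}^{n-2}Z_l .$$
Summing the increments $s_{i+1}-s_i$ proves the claim. ∎

*Proof of Theorem 4.* We choose the depths, the anchors and the fork limit in turn.

**Depths.** Let $d_1=\lceil\eta L^\star\rceil$, which is at most $R$ because $L^\star\le R$. If $d_1=R$, then $R\le(1+\eta)L^\star$ and decoding without proposals suffices.

Otherwise let $\theta=1/(1+\eta)$, and define the integer $\ell(r)$ by $\theta^{\ell(r)+1}<\phi(r)\le\theta^{\ell(r)}$. Let $D$ consist of $d_1$ and every $r$ with $d_1<r<R$ and $\ell(r)>\ell(r-1)$. Put $\ell_j=\ell(d_j)$ and $\psi_j=\theta^{\ell_j}$.

The $\ell_j$ increase strictly, and $\mathbb E[\varepsilon_j]\le\psi_j$. Moreover, $\psi_j\le(1+\eta)\phi(r)$ for $d_j\le r<d_{j+1}$. Hence
$$M:=d_1+\sum_{j=1}^k\Delta_j\psi_j\le1+\eta L^\star+(1+\eta)(L^\star-1)\le(1+2\eta)L^\star.\tag{7}$$

**Anchors.** Let $B=\lceil2/\eta^2\rceil$. Given a residue $c$ modulo $B$, the anchors are $1$, $k+1$, and each $j\in\{2,\dots,k\}$ for which $(\ell_{j-1},\ell_j]$ contains an integer congruent to $c$. For $j\le k$ we then have
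$$j-a(j)\le\ell_j-\ell_{a(j)}\le B-1,\tag{8}$$
so every list has at most $B$ tokens.

Let $\sigma_j$ be the sum of $\psi_a$ over anchors $a$ with $j<a\le k$. Then $\sigma_j\le\sum_{\ell>\ell_j,\ \ell\equiv c}\theta^\ell$. The average of the right side over $c$ is $\psi_j/(B\eta)\le\eta\psi_j/2$. We may therefore fix $c$, depending only on $\phi$ and $\eta$, such that
$$2\sum_{j=1}^k\Delta_j\sigma_j\le\eta M.\tag{9}$$

**Bounding $T_i$.** Fix $j\le k$, and let $a_1<\dots<a_s=k+1$ be the anchors after $j$. We have $T_i\le d_j$ whenever $Y_{a_1}\in\{Y_{a(j)},\dots,Y_j\}$ and $Y_{a_1}=\dots=Y_{a_s}$. Applying (5) within each run and then the triangle inequality gives
$$\Pr[T_i>d_j\mid X_i]\le\mathrm{TV}(\pi_j,\pi_{a_1})+\sum_{h<s}\mathrm{TV}(\pi_{a_h},\pi_{a_{h+1}})\le\varepsilon_j+2\sum_{h<s}\varepsilon_{a_h}.$$
Thus $\Pr[T_i>d_j]\le\psi_j+2\sigma_j$. Since $T_i\in D\cup\{R\}$, inequality (9) yields $\mathbb E[T_i]\le(1+\eta)M$.

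**Bounding $Z_i$.** Let $d_j\le r<d_{j+1}$. If $Z_i>r$, then $Y_h\ne Y_{a(h)}$ for some $h$ with $a(j)\le h\le k$. By (5), each such event has probability at most $\mathbb E[\varepsilon_h+\varepsilon_{a(h)}]\le2\psi_{a(h)}$. Each anchor serves at most $B$ indices, and the exponents $\ell_a$ are distinct integers. With (8), this gives
$$\Pr[Z_i>r]\le\frac{2B\,\psi_{a(j)}}{1-\theta}\le K\psi_j,\qquad K:=\frac{2B\,\theta^{-B}}{1-\theta}\ge1.$$
Bounding the probability by $1$ for $r<d_1$ and summing over $r$, we obtain $\mathbb E[Z_i]\le KM$.

**Fork limit.** Take $F=\lceil K/\eta\rceil$. By (7), each summand in Lemma 2 has expectation at most
$$(1+2\eta)M\le(1+2\eta)^2L^\star\le(1+8\eta)L^\star.$$
The batch size is at most $B^F\lceil R/d_1\rceil\le c_\eta R/L^\star$, where $c_\eta=2B^F/\eta$. ∎
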